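# Balanced Random Features: Minimax-Optimal Positive Estimators of the Softmax Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive random features (RFs) give unbiased low-rank approximations of the softmax and Gaussian kernels. Likhosherstov et al. (2023) minimized the *shifted log-variance* of these approximations in closed form over two subfamilies of dense-exponential RFs (DERFs), and left the full family open. We propose *balanced DERFs*, which are positive, have closed-form parameters and are at least as good as every DERF on every data set. We prove that they are minimax optimal among **all** unbiased RFs, signed and complex ones included, when the query–key pair is known only through its mean and block-diagonal covariance. For independent Gaussian queries and keys, we also find the exact minimum of the mean relative variance over all unbiased RFs. Balanced DERFs attain this minimum too.

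## 1. Introduction

Random features replace a kernel matrix by a random low-rank matrix with the same expectation (Rahimi & Recht, 2007). In Transformers, they make self-attention linear in the sequence length. Attention has to be normalized, which favors positive features. These were introduced in FAVOR+ (Choromanski et al., 2021) and given a tunable scalar parameter in FAVOR++ (Likhosherstov et al., 2022). FAVOR# (Likhosherstov et al., 2023) moved to matrix parameters and solved the tuning problem in two cases. *Asymmetric* DERFs (ADERFs) transform queries and keys differently but share one sampling scale across directions. *Symmetric* DERFs (SDERFs) have one scale per direction but use the same transformation for both inputs.

Later work studied the absolute variance. Sernau et al. (2024) found the best importance sampling distribution for a given symmetric feature map, and showed that its error does not depend on the map when queries and keys have the same law. Farzam et al. (2026) computed this distribution for FAVOR+ with identically distributed Gaussian inputs. Otsuka et al. (2026) used a nuclear norm bound to determine the minimax absolute error on a ball up to constants. These results do not identify the optimum of the FAVOR# objective or of the relative variance.

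**Contributions:** We introduce *balanced DERFs (BDERFs)* and prove lower bounds that hold outside any parametric family.

1. We give a closed-form optimum of the shifted log-variance over a class containing all DERFs, and show that it is the minimax value over all unbiased RFs (Theorem 4.1). The gain over the better of ADERFs and SDERFs is unbounded (Section 5).

2. For independent Gaussian inputs, we determine the least mean relative variance of any unbiased RFs. We also limit what any coupling of the features can gain (Theorem 4.3).

3. For independent inputs with densities, we bound the shifted log-variance of all positive RFs from below (Theorem 4.4). On Gaussian inputs, BDERFs are within $0.154\,d$ of this bound in dimension $d$.

## 2. Prerequisites

### 2.1. Softmax Kernel and Random Features

Let $K(x,y)=\exp(x^\top y)$ for $x,y\in\mathbb R^d$.

**Definition 2.1.** A *rank-$M$ estimator* is a triple $\mathcal T=\langle\nu,f^{(1)},f^{(2)}\rangle$. Here $\nu$ is a probability distribution on a space $\Omega$, the maps $f^{(k)}:\Omega\times\mathbb R^d\to\mathbb C^M$ are jointly measurable, and
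$$\widehat K(x,y)=f^{(1)}(\omega,x)^\top f^{(2)}(\omega,y)$$
has expectation $K(x,y)$ for all $x,y$. Rank-one estimators are called *RFs*. They are *positive* if both maps take values in $[0,\infty)$.

An average of $M$ RFs is a rank-$M$ estimator, whether the samples are independent or coupled as in Reid et al. (2023). The *relative second moment* of $\mathcal T$ is
$$R_{\mathcal T}(x,y)=\frac{\mathbb E_\nu|\widehat K(x,y)|^2}{K(x,y)^2}=1+\frac{\operatorname{Var}\widehat K(x,y)}{K(x,y)^2}\in[1,\infty].$$
Multiplying each feature by $e^{-\|\cdot\|^2/2}$ turns $K$ into the Gaussian kernel and leaves $R_{\mathcal T}$ unchanged. Our results therefore cover that kernel as well.

### 2.2. The Shifted Log-Variance Objective

Let $\mathcal X=\{x^{(i)}\}_{i=1}^L$ and $\mathcal Y=\{y^{(j)}\}_{j=1}^L$ have means $\mu_1,\mu_2$ and covariance matrices $S_1,S_2$, normalized by $1/L$. Write $\overline S_k=S_k+\mu_k\mu_k^\top$. For a distribution $\pi$ of pairs $(x,y)$, put
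$$\mathcal E(\mathcal T;\pi)=\mathbb E_\pi\log R_{\mathcal T}(x,y).$$
If $\pi_{\mathcal X\mathcal Y}$ is uniform on all $L^2$ pairs, the FAVOR# objective is
$$\overline{\mathcal L}(\mathcal T)=\frac1{L^2}\sum_{i,j}\log\Big(\operatorname{Var}\widehat K(x^{(i)},y^{(j)})+K(x^{(i)},y^{(j)})^2\Big)=2\mu_1^\top\mu_2+\mathcal E(\mathcal T;\pi_{\mathcal X\mathcal Y}).$$
Only the last term depends on the features.

Let $\mathcal P$ be the set of finitely supported distributions of $(x,y)$ with mean $(\mu_1,\mu_2)$ and covariance $\operatorname{diag}(S_1,S_2)$. It contains $\pi_{\mathcal X\mathcal Y}$. Unless stated otherwise, $S_1$ and $S_2$ are nonsingular.

### 2.3. Existing Random Features for the Softmax Kernel

DERFs use $\omega\sim\mathcal N(0,I)$ and
$$f^{(k)}(\omega,x)=D\exp\big(\omega^\top A\omega+\omega^\top B^{(k)}x+x^\top C^{(k)}x\big),$$
where $8A\prec I$ and the remaining parameters are constrained to give unbiasedness. They include the features of FAVOR+ and FAVOR++. By Theorem 4.1 of Likhosherstov et al. (2023), $\log R_{\mathcal T}$ is a constant plus a quadratic form in $(x,y)$ for every DERF.

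For $\gamma>0$ and $s\ge0$, define
$$\psi(\gamma)=\log\frac{1+\gamma}{2\sqrt\gamma},\qquad \Phi(s)=\min_{\gamma>0}\{\psi(\gamma)+2s\gamma\}.$$
Since $\psi'(\gamma)=\frac{\gamma-1}{2\gamma(1+\gamma)}$, the minimizer is the positive root of $4s\gamma(1+\gamma)=1-\gamma$:
$$\gamma(s)=\frac{2}{1+4s+\sqrt{(1+4s)^2+16s}}.\tag{1}$$
This is Lemma A.1 of that paper in the variable $\gamma=(1-8A)^{-1}$. As a minimum of increasing affine functions, $\Phi$ is concave and nondecreasing.

In this notation, Theorems 4.2 and 4.3 of that paper give the optimal values of $\mathcal E$ for ADERFs and SDERFs:
$$\mathcal E_{\rm ADE}=d\,\Phi\!\left(\frac{\|\overline S_1^{1/2}\overline S_2^{1/2}\|_*+\mu_1^\top\mu_2}{d}\right),\qquad \mathcal E_{\rm SDE}=\sum_{l=1}^d\Phi\!\left(\frac{\lambda_l}2\right).\tag{2}$$
Here $\|\cdot\|_*$ is the nuclear norm and the $\lambda_l$ are the eigenvalues of $S_1+S_2+(\mu_1+\mu_2)(\mu_1+\mu_2)^\top$.

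## 3. Balanced Dense-Exponential Random Features (BDERFs)

Take an SVD $S_1^{1/2}S_2^{1/2}=U\Sigma V^\top$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, and set $T=\Sigma^{1/2}U^\top S_1^{-1/2}$. Direct multiplication gives
$$TS_1T^\top=T^{-\top}S_2T^{-1}=\Sigma.\tag{3}$$
Thus $\tilde x=T(x-\mu_1)$ and $\tilde y=T^{-\top}(y-\mu_2)$ are centered and have the same diagonal covariance.

Given $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)\succ0$, put $A=(I-\Gamma^{-1})/8$ and
$$\varphi(\omega,z)=\det(I-4A)^{1/4}\exp\big(\omega^\top A\omega+\omega^\top(I-4A)^{1/2}z-\|z\|^2/2\big).$$
The BDERFs $\mathcal T_\Gamma$ use $\omega\sim\mathcal N(0,I)$ and
$$f^{(1)}(\omega,x)=\varphi(\omega,\tilde x)\,e^{\mu_2^\top(x-\mu_1/2)},\qquad f^{(2)}(\omega,y)=\varphi(\omega,\tilde y)\,e^{\mu_1^\top(y-\mu_2/2)}.$$

Each ingredient has a precedent. The matrix $T$ is the balancing transformation of control theory (Moore, 1981), which ADERFs apply to uncentered moments. The map $\varphi$ is that of SDERFs. Zheng et al. (2022) center their sampling distributions at query and key means. What we show is that this combination is optimal. All proofs are in the Appendix.

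**Theorem 3.1.** *$\mathcal T_\Gamma$ are positive RFs, and*
$$\log R_{\mathcal T_\Gamma}(x,y)=\sum_{l=1}^d\big[\psi(\gamma_l)+\gamma_l(\tilde x_l+\tilde y_l)^2\big].\tag{4}$$

The moments cost $O(Ld^2)$ time and the decompositions cost $O(d^3)$. Evaluating $M$ features on the data then takes $O(L(Md+d^2)+d^3)$ time in total, which is within the cost of ADERFs and SDERFs.

## 4. Optimality of BDERFs

### 4.1. The Optimum of the Shifted Log-Variance

Let $\mathcal T^*$ be the BDERFs with $\gamma_l=\gamma(\sigma_l)$ from (1), and put
$$\mathcal E^*=\sum_{l=1}^d\Phi(\sigma_l).$$
The following is our main result.

**Theorem 4.1.**

*(a) $\mathcal E(\mathcal T^*;\pi)=\mathcal E^*$ for every $\pi\in\mathcal P$. In particular, $\overline{\mathcal L}(\mathcal T^*)=2\mu_1^\top\mu_2+\mathcal E^*$.*

*(b) Let $\mathcal T$ be a rank-$M$ estimator. Let $Q$ be a polynomial of degree at most two with $\log R_{\mathcal T}\le Q$ on $\mathbb R^{2d}$. Then*
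$$\mathbb E_\pi Q\ge\mathcal E^*-\log M\qquad\text{for every }\pi\in\mathcal P.$$
*Consequently, $\mathcal T^*$ minimizes $\overline{\mathcal L}$ among all RFs for which $\log R_{\mathcal T}$ is such a polynomial. These include all DERFs.*

*(c) Every rank-$M$ estimator has $\sup_{\pi\in\mathcal P}\mathcal E(\mathcal T;\pi)\ge\mathcal E^*-\log M$. Hence, with the minimum taken over all RFs,*
$$\min_{\mathcal T}\ \sup_{\pi\in\mathcal P}\ \mathcal E(\mathcal T;\pi)=\mathcal E^*.$$

Part (b) does not need $S_1,S_2$ to be invertible. In the singular case, BDERFs built from $S_k+\varepsilon I$ approach $\mathcal E^*$ as $\varepsilon\to0$, by (4).

Some condition such as the polynomial bound in (b) or the supremum in (c) is necessary, because RFs can memorize a finite data set. To see this, toss a fair coin. On heads, draw $x^\circ$ uniformly from the $L'\le L$ distinct points of $\mathcal X$, and use the features $2L'\mathbf 1[x=x^\circ]$ and $K(x^\circ,y)$. On tails, use any RFs with $f^{(1)}$ multiplied by $2\cdot\mathbf 1[x\notin\mathcal X]$. The result is unbiased and has $R\le 2L$ on the data, however large $\mathcal E^*$ is.

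Because of the centering, BDERFs need not be DERFs. The next statement stays inside the original family.

**Corollary 4.2.** *Suppose that $\mu_1=0$ or $\mu_2=0$, and that $\overline S_1,\overline S_2$ are nonsingular. The minimum of $\overline{\mathcal L}$ over all DERFs is $\sum_l\Phi(\bar\sigma_l)$, where $\bar\sigma_l$ are the singular values of $\overline S_1^{1/2}\overline S_2^{1/2}$. It is attained by $\mathcal T^*$ built with $(0,\overline S_k)$ in place of $(\mu_k,S_k)$.*

Subtracting the mean key from all keys does not change softmax attention, so $\mu_2=0$ can always be arranged there. When both means are nonzero we do not identify the best DERF, but $\mathcal T^*$ is at least as good as it.

### 4.2. Gaussian Queries and Keys

For Gaussian inputs we obtain exact optimality with no worst case and no restriction on the features. Put
$$\mathcal D=\prod_{l=1}^d\sqrt{1+4\sigma_l}.$$

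**Theorem 4.3.** *Let $x\sim\mathcal N(\mu_1,S_1)$ and $y\sim\mathcal N(\mu_2,S_2)$ be independent.*

*(a) Every rank-$M$ estimator satisfies*
$$\mathbb E_{x,y}\frac{\operatorname{Var}\widehat K(x,y)}{K(x,y)^2}\ge\frac{\mathcal D}{M}-1.$$
*The average of $M$ independent BDERFs with $A=-\Sigma$ achieves $(\mathcal D-1)/M$. In particular, the minimum over all RFs is exactly $\mathcal D-1$.*

*(b) All RFs $\mathcal T$ satisfy $\mathbb E_{x,y}[R_{\mathcal T}/R_{\mathcal T^*}]\ge1$.*

By (a), mean relative variance $\varepsilon$ requires rank at least $\mathcal D/(1+\varepsilon)$ under any coupling, while $\lceil\mathcal D/\varepsilon\rceil$ independent BDERFs suffice. By (b), any RFs that improve on $\mathcal T^*$ on a set of positive measure are worse on another such set.

### 4.3. Positive Features on Independent Inputs

The distributions in $\mathcal P$ make $x$ and $y$ uncorrelated, but not necessarily independent. For independent inputs we prove the following bound.

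**Theorem 4.4.** *Let $x,y$ be independent, with densities $p_1,p_2$, means $\mu_1,\mu_2$ and covariances $S_1,S_2$. Put $\Delta=\sum_{k=1}^2\mathrm{KL}(p_k\,\|\,\mathcal N(\mu_k,S_k))$. All positive RFs satisfy*
$$\mathcal E(\mathcal T;p_1\otimes p_2)\ge\mathcal I-\Delta,\qquad\text{where}\quad\mathcal I=\frac12\sum_{l=1}^d\log(1+2\sigma_l).$$
*Moreover,*
$$\mathcal I\le\mathcal E(\mathcal T^*;p_1\otimes p_2)=\mathcal E^*\le\min\Big\{2\mathcal I,\ \mathcal I+\frac d2\log\frac e2\Big\}.\tag{5}$$

Rescaling the inputs leaves $\Delta$ unchanged. So if $\Delta<\infty$, BDERFs stay within $\Delta+0.154\,d$ of the best positive RFs at every softmax temperature, although $\mathcal E^*$ diverges as the inputs grow.

## 5. Variance Comparison

Theorem 4.1 gives $\mathcal E^*\le\min\{\mathcal E_{\rm ADE},\mathcal E_{\rm SDE}\}$ on every data set. The gap can be large even when both means are zero.

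Fix $d\ge2$ and take $S_1=tI$ and $S_2=\operatorname{diag}(t,1/t,\dots,1/t)$, so that $\Sigma=\operatorname{diag}(t,1,\dots,1)$. By (5) in dimension one, $\Phi(s)=\frac12\log s+O(1)$ as $s\to\infty$. Together with (2), this gives:

| Features | Optimal value of $\mathcal E$ | As $t\to\infty$ |
|---|---|---|
| ADERF | $d\,\Phi\big((t+d-1)/d\big)$ | $\frac d2\log t+O_d(1)$ |
| SDERF | $\Phi(t)+(d-1)\Phi\big((t+1/t)/2\big)$ | $\frac d2\log t+O_d(1)$ |
| BDERF | $\Phi(t)+(d-1)\Phi(1)$ | $\frac12\log t+O_d(1)$ |

BDERFs thus reduce the geometric mean of $\operatorname{Var}\widehat K+K^2$ by a factor of order $t^{(d-1)/2}$ relative to both earlier optima.

## 6. Conclusion

Centering, balancing and choosing one sampling scale per direction yields positive RFs that are at least as good as all DERFs and minimax optimal among all unbiased RFs. The same family exactly minimizes the mean relative variance on Gaussian inputs. We have not determined the exact minimum of the *logarithmic* objective over all RFs for a fixed pair of independent Gaussians. For positive RFs, it lies between $\mathcal I$ and $\mathcal E^*$.

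## A. Proofs

### A.1. Proof of Theorem 3.1

We have $x^\top y=\tilde x^\top\tilde y+\mu_2^\top x+\mu_1^\top y-\mu_1^\top\mu_2$. Put $z=\tilde x+\tilde y$ and $\beta_l=1-4A_{ll}=(1+\gamma_l)/(2\gamma_l)$. Then
$$\frac{\widehat K(x,y)}{K(x,y)}=\prod_l\sqrt{\beta_l}\,\exp\big(2A_{ll}\omega_l^2+\sqrt{\beta_l}\,\omega_lz_l-z_l^2/2\big).$$
The factors are independent. For a standard Gaussian $\xi$ and $a<1/2$,
$$\mathbb E\,e^{a\xi^2+b\xi}=(1-2a)^{-1/2}e^{b^2/(2-4a)}.$$
So each factor has mean one. Since $1-8A_{ll}=1/\gamma_l$, its second moment is
$$\beta_l\sqrt{\gamma_l}\,e^{(2\beta_l\gamma_l-1)z_l^2}=e^{\psi(\gamma_l)+\gamma_lz_l^2}.\qquad\blacksquare$$

### A.2. Three Lemmas

Throughout, $z=(x,y)\in\mathbb R^{2d}$ and $R=R_{\mathcal T}$.

**Lemma A.1.** *Let $J$ be invertible and $x_0,y_0\in\mathbb R^d$. Then $R(x_0+J^\top x,\ y_0+J^{-1}y)$ is the relative second moment of an estimator of the same rank as $\mathcal T$. This estimator is positive if $\mathcal T$ is.*

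*Proof.* We have
$$K(x_0+J^\top x,\ y_0+J^{-1}y)=K(x,y)\cdot e^{x_0^\top y_0+y_0^\top J^\top x}\cdot e^{x_0^\top J^{-1}y}.$$
Evaluate $f^{(1)}$ and $f^{(2)}$ at the transformed points, and divide them by the second and third factor respectively. $\blacksquare$

The next lemma is a Gaussian-weighted form of the comparison between nuclear and Frobenius norms. Otsuka et al. (2026, Lemma 1) apply that comparison to finite kernel matrices, and a related trace formula appears in Sernau et al. (2024).

**Lemma A.2.** *Let $W\succ I$ be diagonal and $H_W=\begin{pmatrix}W&-I\\-I&W\end{pmatrix}$. Every rank-$M$ estimator satisfies*
$$\int_{\mathbb R^{2d}}e^{-z^\top H_Wz}R(z)\,dz\ge\frac{\pi^d}{M\det(W-I)}.$$

*Proof.* Let $d\lambda=e^{-x^\top Wx}dx$. We first show that any $h(x,y)=\sum_{m=1}^Ma_m(x)b_m(y)$ with measurable factors satisfies
$$\int|h(x,x)|\,d\lambda\le\sqrt M\,\|h\|_{L^2(\lambda\otimes\lambda)}.\tag{6}$$
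Assume the right side is finite. Changing the factors on null sets affects neither side. After eliminating terms, we may therefore assume that the $b_m$ are linearly independent modulo null functions.

For almost every $y$ we have $h(\cdot,y)\in L^2(\lambda)$. The coefficient vectors $(b_m(y))_m$ of these $y$ span the whole coefficient space, so each $a_m$ lies in $L^2(\lambda)$. Re-expanding in an orthonormal basis of their span, we may take the $a_m$ orthonormal. Then $\|h\|^2=\sum_m\|b_m\|^2$, and the Cauchy–Schwarz inequality gives
$$\int|h(x,x)|\,d\lambda\le\sum_m\|b_m\|\le\sqrt M\,\|h\|.$$

Apply (6) to $\widehat K$ for each $\omega$. By unbiasedness and Tonelli's theorem,
$$\frac{\pi^{d/2}}{\sqrt{\det(W-I)}}=\int K(x,x)\,d\lambda\le\mathbb E_\nu\int|\widehat K(x,x)|\,d\lambda\le\sqrt{M\,\mathbb E_\nu\|\widehat K\|^2}.$$
Finally, $\mathbb E_\nu\|\widehat K\|^2=\iint K^2R\,d\lambda\,d\lambda$, which is the integral in the statement. $\blacksquare$

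The third lemma says that if $\log R$ grows slowly, its constant term must be large. By (4), it is sharp.

**Lemma A.3.** *Let $\Gamma=\operatorname{diag}(\gamma_l)\succ0$ and $E\in\mathbb R^{d\times d}$. Suppose that a rank-$M$ estimator satisfies*
$$\log R(x,y)\le c+x^\top\Gamma x+y^\top\Gamma y+2x^\top Ey\qquad\text{for all }x,y.$$
*Then $c+\log M\ge\sum_{l:\gamma_l<1}\psi(\gamma_l)$.*

*Proof.* Since $R\ge1$, we have $c\ge0$ and the quadratic form is positive semidefinite. This settles the case where no $\gamma_l$ is below one. Otherwise, restrict $x$ and $y$ to the coordinates with $\gamma_l<1$. This gives an estimator of the softmax kernel in a lower dimension, so we may assume $\Gamma\prec I$. Positive semidefiniteness gives $E=\Gamma^{1/2}Z\Gamma^{1/2}$ with operator norm $\|Z\|\le1$.

Set
$$W=I+4\Gamma(I-\Gamma)^{-1},\qquad G=\frac{I+\Gamma}2,\qquad H(Z)=H_W-\begin{pmatrix}\Gamma&\Gamma^{1/2}Z\Gamma^{1/2}\\ \Gamma^{1/2}Z^\top\Gamma^{1/2}&\Gamma\end{pmatrix}.$$
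We claim that whenever $\|Z\|\le1$,
$$H(Z)\succ0\qquad\text{and}\qquad\det H(Z)\ge\det H_W\,\det G.\tag{7}$$

First let $Z$ be orthogonal. Then $H(Z)=H_W-BB^\top$ with $B=\begin{pmatrix}\Gamma^{1/2}\\\Gamma^{1/2}Z^\top\end{pmatrix}$. We have $H_W\succeq\operatorname{diag}(W-I,W-I)\succ0$ and $\Gamma(W-I)^{-1}=(I-\Gamma)/4$. Therefore
$$I-B^\top H_W^{-1}B\ \succeq\ I-\frac{I-\Gamma}4-Z\,\frac{I-\Gamma}4\,Z^\top=\frac{G+ZGZ^\top}2\succ0.$$
By concavity of $\log\det$, the last matrix has determinant at least $\det G$. Taking Schur complements, we get $H(Z)\succ0$ and $\det H(Z)=\det H_W\det(I-B^\top H_W^{-1}B)$. This proves (7) for orthogonal $Z$.

A general $Z$ with $\|Z\|\le1$ is a convex combination of orthogonal matrices: take its SVD and write the vector of singular values as a convex combination of sign vectors. Since $H(Z)$ is affine in $Z$, concavity of $\log\det$ extends (7) to this case.

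Lemma A.2 and the hypothesis now give
$$\frac{\pi^d}{M\det(W-I)}\le e^c\int e^{-z^\top H(Z)z}\,dz\le\frac{e^c\,\pi^d}{\sqrt{\det H_W\,\det G}}.$$
We have $\det H_W=\prod_l(W_{ll}^2-1)$ and $\frac{W_{ll}+1}{W_{ll}-1}=\frac{1+\gamma_l}{2\gamma_l}$. Hence
$$Me^c\ge\prod_l\sqrt{\frac{1+\gamma_l}{2\gamma_l}\cdot\frac{1+\gamma_l}2}=\prod_le^{\psi(\gamma_l)}.\qquad\blacksquare$$

### A.3. Proof of Theorem 4.1 and Corollary 4.2

**Part (a).** Under $\pi\in\mathcal P$, the vector $\tilde x+\tilde y$ has mean zero and covariance $2\Sigma$, by (3). The average of (4) is therefore $\sum_l[\psi(\gamma_l)+2\sigma_l\gamma_l]$. For $\gamma_l=\gamma(\sigma_l)$ this equals $\mathcal E^*$.

**Part (b).** Since $Q\ge0$, its quadratic part is positive semidefinite. By adding $\varepsilon\|z\|^2$ and letting $\varepsilon\to0$ at the end, we may assume it is positive definite. Complete the square to get $Q(z)=c+q(z-z_0)$, where $z_0=(x_0,y_0)$ and $q$ is a positive definite form with diagonal blocks $P_1,P_2$. The cross-covariance under $\pi$ is zero, so
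$$\mathbb E_\pi Q\ge c+\operatorname{tr}(P_1S_1)+\operatorname{tr}(P_2S_2).\tag{8}$$

Apply the construction (3) to $P_1,P_2$. It gives an invertible $J$ and a diagonal $\Gamma\succ0$ with
$$JP_1J^\top=J^{-\top}P_2J^{-1}=\Gamma.$$
The estimator supplied by Lemma A.1 for $J,x_0,y_0$ then satisfies the hypothesis of Lemma A.3 with these $c$ and $\Gamma$.

Put $X=J^{-\top}S_1^{1/2}$, $Y=JS_2^{1/2}$ and $N=XX^\top+YY^\top$. The two traces in (8) sum to $\operatorname{tr}(\Gamma N)$. Lemma A.3, the identity $\psi(1)=0$ and the definition of $\Phi$ give
$$\mathbb E_\pi Q+\log M\ge\sum_l\big[\psi(\min\{\gamma_l,1\})+\min\{\gamma_l,1\}\,N_{ll}\big]\ge\sum_l\Phi(N_{ll}/2).$$
The diagonal of $N$ is obtained from its eigenvalues by a doubly stochastic matrix. Since $\Phi$ is concave, the last sum is at least $\sum_l\Phi(\lambda_l(N)/2)$.

We now use the inequality of Bhatia & Kittaneh (1990). For square matrices $X,Y$, with singular values $s_l$ and eigenvalues $\lambda_l$ listed in decreasing order,
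$$2s_l(X^\top Y)\le\lambda_l(XX^\top+YY^\top)\qquad\text{for every }l.$$
Here $X^\top Y=S_1^{1/2}S_2^{1/2}$ has singular values $\sigma_l$. Since $\Phi$ is nondecreasing, $\mathbb E_\pi Q+\log M\ge\mathcal E^*$. Taking $M=1$ and $Q=\log R$ gives the stated consequence.

**Part (c).** We use the standard duality for moment problems (Isii, 1962). Let $m(z)=(z,zz^\top)$, viewed in the product of $\mathbb R^{2d}$ and the symmetric matrices. Let $\mathcal M$ be the convex hull of its range. This set consists of all pairs of first and second moments whose covariance is positive semidefinite. The moment vector $m_0$ defining $\mathcal P$ has positive definite covariance, so it is an interior point.

For $m'\in\mathcal M$, let $F(m')\in[0,\infty]$ be the supremum of $\mathbb E_\pi\log R$ over finitely supported $\pi$ with $\mathbb E_\pi m(z)=m'$. Mixing distributions shows that $F$ is concave. We must show $F(m_0)\ge\mathcal E^*-\log M$, and may assume $F(m_0)<\infty$.

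For any $m'\in\mathcal M$, we can write $m_0=\delta m'+(1-\delta)m''$ with $0<\delta<1$ and $m''\in\mathcal M$. Hence $F(m')\le F(m_0)/\delta<\infty$. A finite concave function has a supporting affine function at each interior point. So there is an affine $\ell\ge F$ with $\ell(m_0)=F(m_0)$.

The polynomial $Q(z)=\ell(m(z))$ has degree at most two. Considering the point mass at $z$ gives $Q(z)\ge F(m(z))\ge\log R(z)$. By part (b), for any $\pi\in\mathcal P$,
$$F(m_0)=\mathbb E_\pi Q\ge\mathcal E^*-\log M.$$
For $M=1$, part (a) shows that the bound is attained. $\blacksquare$

**Corollary 4.2.** For a DERF, $\log R$ has no linear terms. Its average over the data therefore depends only on $\overline S_1$, $\overline S_2$ and $\mu_1\mu_2^\top=0$. This average is unchanged if we replace the data by $\{\pm x^{(i)}\}$ and $\{\pm y^{(j)}\}$, which have zero means and covariances $\overline S_1,\overline S_2$. Apply parts (a) and (b) to these sets. Their BDERFs are DERFs, with
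$$B^{(1)}=(I-4A)^{1/2}T,\quad B^{(2)}=(I-4A)^{1/2}T^{-\top},\quad C^{(1)}=-\tfrac12T^\top T,\quad C^{(2)}=-\tfrac12T^{-1}T^{-\top}.\qquad\blacksquare$$

### A.4. Proof of Theorem 4.3

By Lemma A.1 and (3), we may assume $\mu_1=\mu_2=0$, $S_1=S_2=\Sigma$ and $T=I$. Put $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$. For $a,b\in(0,\infty)^d$, let $\mathcal G(a,b)$ be the law of $(x,y)$ under which $u\sim\mathcal N(0,\operatorname{diag}a)$ and $v\sim\mathcal N(0,\operatorname{diag}b)$ are independent. The input law is $\mathcal G(\sigma,\sigma)$.

We claim that every rank-$M$ estimator satisfies
$$\mathbb E_{\mathcal G(a,b)}R\ge\frac1M\prod_l\sqrt{1+4a_l}\qquad\text{whenever}\quad b_l\ge b_l^\circ:=\frac{a_l}{1+4a_l}\ \text{ for all }l.\tag{9}$$
Take $W_{ll}=1+1/(2a_l)$. Then
$$z^\top H_Wz=\sum_l\big[(W_{ll}-1)u_l^2+(W_{ll}+1)v_l^2\big]=\sum_l\Big[\frac{u_l^2}{2a_l}+\frac{v_l^2}{2b_l^\circ}\Big].$$
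So the weight in Lemma A.2 is the density of $\mathcal G(a,b^\circ)$ times $\pi^d/\sqrt{\det H_W}$. Since $(W_{ll}+1)/(W_{ll}-1)=1+4a_l$, that lemma gives (9) for $b=b^\circ$.

By Lemma A.1, the same bound holds for every translate of $\mathcal G(a,b^\circ)$. For $b\ge b^\circ$, the law $\mathcal G(a,b)$ is a mixture of such translates, obtained by adding independent noise $\mathcal N(0,\operatorname{diag}(b-b^\circ))$ to $v$. This proves (9).

For $M=1$, BDERFs with $\gamma_l=1/(1+8a_l)$ give equality in (9). Indeed, by (4),
$$\mathbb E_{\mathcal G(a,b)}R_{\mathcal T_\Gamma}=\prod_l\frac{1+\gamma_l}{2\sqrt{\gamma_l}\sqrt{1-4a_l\gamma_l}}=\prod_l\sqrt{1+4a_l}.\tag{10}$$

**Part (a).** Take $a=b=\sigma$ in (9) and (10). The choice $\gamma_l=1/(1+8\sigma_l)$ is $A=-\Sigma$. Averaging $M$ independent copies divides the variance by $M$.

**Part (b).** Let $\gamma_l=\gamma(\sigma_l)$. By (4), the input density divided by $R_{\mathcal T^*}$ is a constant multiple of the density of $\mathcal G(a,\sigma)$, where $1/a_l=1/\sigma_l+4\gamma_l$. In particular $\sigma_l\ge a_l\ge b_l^\circ$.

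The equation $4\sigma_l\gamma_l(1+\gamma_l)=1-\gamma_l$ gives $1/a_l=8\gamma_l/(1-\gamma_l)$, that is, $\gamma_l=1/(1+8a_l)$. By (9) and (10), $\mathcal T^*$ minimizes $\mathbb E_{\mathcal G(a,\sigma)}R_{\mathcal T}$ over all RFs. It therefore minimizes $\mathbb E_{x,y}[R_{\mathcal T}/R_{\mathcal T^*}]$, and the minimum is one. $\blacksquare$

### A.5. Proof of Theorem 4.4

We add a noisy observation that makes $x$ and $y$ conditionally independent. The entropy estimate that follows is of the kind used for Gaussian common information (Wyner, 1975; Satpathy & Cuff, 2015).

We may assume $\Delta<\infty$. By Lemma A.1 and the affine invariance of KL divergence, we may also assume zero means and $S_1=S_2=\Sigma$. Writing $h$ for differential entropy, we have
$$h(x)+h(y)=\sum_l\log(2\pi e\sigma_l)-\Delta.$$

For positive RFs, $g=f^{(1)}(\omega,x)f^{(2)}(\omega,y)/K(x,y)$ is a probability density in $\omega$ with respect to $\nu$. Given $(x,y)$, draw $\omega$ from $g\,d\nu$. Then $R=\mathbb E[g\mid x,y]$, and Jensen's inequality gives
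$$\mathbb E\log R\ge\mathbb E\,\mathrm{KL}(P_{\omega\mid x,y}\,\|\,\nu)\ge I(\omega;x,y),$$
where $I(\cdot\,;\cdot)$ denotes mutual information.

Let $\zeta=x-y+\xi$, where $\xi$ is an independent standard Gaussian vector. The joint density of $(\omega,x,y,\zeta)$ is proportional to
$$p_1(x)\,p_2(y)\,f^{(1)}(\omega,x)\,f^{(2)}(\omega,y)\exp\big(-x^\top y-\|\zeta-x+y\|^2/2\big).$$
The terms $x^\top y$ in the exponent cancel. Hence $x$ and $y$ are independent given $(\omega,\zeta)$. Also, $\zeta$ and $\omega$ are independent given $(x,y)$, so
$$I(\omega;x,y)=I(\omega;x,y,\zeta)\ge I(\omega;x,y\mid\zeta)=h(x,y\mid\zeta)-h(x,y\mid\omega,\zeta).\tag{11}$$

For the first term, $\zeta$ has covariance $I+2\Sigma$. The Gaussian maximum entropy bound gives
$$h(x,y\mid\zeta)=h(x)+h(y)+h(\xi)-h(\zeta)\ge\sum_l\log(2\pi e\sigma_l)-\Delta-\mathcal I.$$

For the second term, put $b_l=\sigma_l/(1+2\sigma_l)$. By conditional independence,
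$$\mathbb E\big[\operatorname{Var}(x_l\mid\omega,\zeta)+\operatorname{Var}(y_l\mid\omega,\zeta)\big]=\mathbb E\operatorname{Var}(x_l-y_l\mid\omega,\zeta)\le\mathbb E(x_l-y_l-2b_l\zeta_l)^2=2b_l.$$
Every real random variable $\eta$ with a density and finite variance satisfies $h(\eta)\le\frac12\log(2\pi b)+\operatorname{Var}(\eta)/(2b)$ for all $b>0$. Apply this conditionally to $x_l$ and $y_l$ with $b=b_l$. Subadditivity of entropy then gives
$$h(x,y\mid\omega,\zeta)\le\sum_l\log(2\pi eb_l).$$
Since $\sum_l\log(\sigma_l/b_l)=2\mathcal I$, the right side of (11) is at least $\mathcal I-\Delta$. This proves the lower bound.

It remains to prove (5). The equality follows from (4), as in Theorem 4.1(a). The inequality $\mathcal I\le\mathcal E^*$ is the lower bound just proved, applied to $\mathcal T^*$ on Gaussian inputs.

For the upper bounds, take $\gamma=1/(1+4s)$ in the definition of $\Phi(s)$, and put $\tau=2s/(1+4s)\in[0,1/2)$. This gives
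$$\Phi(s)\le\tfrac12\log(1+2s)+\tau+\tfrac12\log(1-\tau).$$
The function $\tau+\frac12\log(1-\tau)$ increases on $[0,1/2]$, so it is at most $\frac12\log(e/2)$. It is also at most $\tau/2$, and $\tau\le 2s/(1+2s)\le\log(1+2s)$. Summing over $s=\sigma_1,\dots,\sigma_d$ proves both upper bounds. $\blacksquare$
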